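# ON THE NUMBER OF STEPS NEEDED FOR SUPERLINEAR CONVERGENCE OF THE CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fortuna proved that the values generated by the conjugate gradient method satisfy $Q_{i+N}/Q_i\to0$ when the Hessian is a compact perturbation of an operator with $N$ eigenvalues. Whether $N$ can be lowered is decided here for two classes of problems. It cannot be lowered for the time-invariant linear regulator with $N$ distinct input weights and a state cost that is positive in each input direction. This holds for all horizons outside a countable set and all absolutely continuous starting controls with no coordinate vanishing at the final time. Under a Diophantine condition the upper limit of $Q_{i+k}/Q_i$ is found exactly. When the eigenvalues approach their limits geometrically and the coordinates of the starting point decay geometrically, $Q_i$ is determined up to a bounded factor. For almost all ratios $N$ can then be replaced by 2. It can be replaced by 1 only if certain square roots are rational.

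## 1. Introduction.

Let $Q(u)=\frac12\langle u,Hu\rangle$ be a quadratic functional on a real Hilbert space, with $H$ bounded and selfadjoint and $\mathrm{sp}(H)\subset(0,\infty)$. Let $Q_0,Q_1,\dots$ be the values generated from $u_0$ by the conjugate gradient method (CGM) in exact arithmetic. The convergence is called *$k$-step q-superlinear* if $Q_{i+k}/Q_i\to0$. The following facts are known for runs that do not terminate.

P1. If $H-\alpha I$ is compact, the convergence is 1-step q-superlinear; see Daniel [3] and [8].

P2. If $H$ is a compact perturbation of an algebraic operator of degree $N$, the convergence is $N$-step q-superlinear; see Fortuna [4], [5]. Linear-quadratic control problems are his motivating example.

P3. Up to bounded factors, $Q_{i+1}/Q_i$ is the square of the $i$th subdiagonal element of the Jacobi matrix associated with $H$ and the initial gradient [5].

Later work has made the upper estimates quantitative and extended them to other operators [1], [8], [11], [16]. The Jacobi matrices that occur in P2 are described by a theorem of Krein; see [14]. Greenbaum [6] showed that the minimax estimate for the CGM is attained from a starting point chosen for the step in question. Likewise, P3 gives artificial examples in which P2 is sharp: one joins identical $N\times N$ blocks by elements tending to zero. These results do not say how many steps are needed for a given Hessian and an ordinary starting point. That question is answered below in two cases.

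For a linear regulator with $N$ distinct input weights, under the nondegeneracy conditions of Theorem 2, all $N$ steps are needed. Under an additional Diophantine condition, which holds for almost all data, a single run of the CGM also reproduces every run for the $N\times N$ matrix of input weights, infinitely often and with any accuracy. In particular, although the convergence is $N$-step q-superlinear, the upper limit of $Q_{i+1}/Q_i$ equals the worst steepest descent factor of that matrix.

For geometrically clustered eigenvalues and a geometrically decaying starting point the answer is arithmetic (Theorem 3). The least number of steps is 2 for almost all ratios, whatever $N\geq2$ is, but it is $N$ for a residual set of ratios. The cases in which it is 1 are characterized. For example, let the eigenvalues be $1+2^{-m}$ and $2+d^{-m}$, and let the corresponding coordinates of $u_0$ be $2^{-m}$ and $d^{-m}$. The convergence is 1-step q-superlinear for $d=16$. For $d=4$ it is not, because $\sqrt2$ is irrational.

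The closest earlier phenomena known to us concern orthogonal polynomials. For measures on several intervals, the limit points of the recurrence coefficients depend on rational relations among harmonic measures [12], [15]. Inhomogeneous Diophantine approximation also enters the asymptotics of certain $q$-polynomials [9]. Products of polynomials adapted to separate parts of the spectrum are a standard source of upper bounds for the CGM; see e.g. [2]. The main step here is to show that suitable products give matching lower bounds.

The spectral measures are introduced in §2. In §3 the CGM is reduced to a walk on the lattice $\mathbb Z_+^N$, and §4 supplies lattice points at which this walk is slow. The two classes of problems are treated in §§5 and 6.

Throughout, $N\geq2$ and $\alpha_1,\dots,\alpha_N$ are distinct positive numbers. The letters $c,C$ denote positive constants. We write $a\asymp b$ if $c\le a/b\le C$, and $a\sim b$ if $a/b\to1$.

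## 2. Spectral measures with $N$ clusters.

Define the measure $\nu$ by $\int p\,d\nu=\langle u_0,Hp(H)u_0\rangle$. As in [3], [5],

$$2Q_i=\min\Big\{\int p^2\,d\nu:\ \deg p\le i,\ p(0)=1\Big\}.\tag{1}$$

Suppose that $\nu$ has infinite support. The minimizing polynomials $p_i$ are mutually orthogonal with respect to $t\,d\nu(t)$, so Bessel's inequality gives

$$p_i(z)^2=o(Q_i)\quad\text{at every atom } z \text{ of }\nu.\tag{2}$$

Each cluster of eigenvalues will be compared with a probability measure $\mu=\sum_{m\ge0}w_m\delta_{x_m}$ of one of two kinds:

I. $x_m=\pi^{-2}(m+\frac12)^{-2}$ and $w_m=2x_m$.

II. $x_m=\rho^m$ and $w_m=(1-\sigma^2)\sigma^{2m}$, where $0<\rho,\sigma<1$.

Let $a_n$ and $b_n$ be the diagonal and subdiagonal elements of the Jacobi matrix of $\mu$. Then $\beta(n)=b_0\cdots b_{n-1}$ is the norm of the $n$th monic orthogonal polynomial.

**LEMMA 1.** *In both cases $a_n+b_n=O(n^{-2})$. In case I*

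$$-\log\beta(n)=2n\log n+(\log16-2)n+\tfrac12\log n+\mathrm{const}+o(1),$$

*and in case II $\beta(n)\asymp\sigma^n\rho^{n(n-1)/2}$.*

*Proof.* On $L^2(0,1)$ put $Vf(t)=\int_0^tf$ and $X=V^*V$. The eigenvalues of $X$ are the $x_m$ of case I. The eigenfunctions are $\varphi_m=\sqrt2\cos\pi(m+\frac12)t$, and $\langle1,\varphi_m\rangle^2=w_m$.

The function $X^n1$ is an even polynomial of degree $2n$ with leading coefficient $\pm1/(2n)!$. Orthonormalization therefore yields $\pm\sqrt{4n+1}\,L_{2n}$, where $L_n$ are the Legendre polynomials, and

$$\beta(n)=\frac{4^n(2n)!}{(4n)!\sqrt{4n+1}}.$$

Case I now follows from Stirling's formula and the identity $VL_{2n}=(L_{2n+1}-L_{2n-1})/(4n+1)$.

Case II gives little $q$-Jacobi polynomials [10, §14.12]. For them $a_n=A_n+C_n$ and $b_n^2=A_nC_{n+1}$, where $C_0=0$ and

$$A_n=\frac{\rho^n(1-\sigma^2\rho^n)^2}{(1-\sigma^2\rho^{2n})(1-\sigma^2\rho^{2n+1})},\qquad C_n=\frac{\sigma^2\rho^{n-1}(1-\rho^n)^2}{(1-\sigma^2\rho^{2n-1})(1-\sigma^2\rho^{2n})}.$$

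Thus $a_n=O(\rho^n)$ and $b_n=\sigma\rho^n(1+O(\rho^n))$. ∎

**DEFINITION.** Let $\mu_j=\sum_mw_{jm}\delta_{x_{jm}}$, $j=1,\dots,N$, be all of kind I or all of kind II. A measure $\nu$ is *clustered* if

$$\nu=\sum_{j=1}^N\sum_{m\ge0}\psi_{jm}^2w_{jm}\delta_{\lambda_{jm}},\qquad \lambda_{jm}=\alpha_j+c_jx_{jm}+O(x_{jm}^2),\tag{3}$$

where $c_j\ne0$ and $0<\psi_{jm}\to\psi_j>0$, and if the $N$ sequences $(\lambda_{jm})_m$ are strictly monotone and lie in disjoint closed subintervals of $(0,\infty)$.

The last requirement concerns only finitely many atoms, and the next lemma removes it.

**LEMMA 2.** *Let $z>0$ lie outside the support of $\nu$, and let $\nu'=(1-t/z)^{-2}\nu+a\delta_z$ with $a>0$. Then $Q_{i+1}(\nu')\sim Q_i(\nu)$.*

*Proof.* Multiplying the minimizer for $\nu$ by $1-t/z$ gives $Q_{i+1}(\nu')\le Q_i(\nu)$. Conversely, let $p$ be the minimizer for $Q_{i+1}(\nu')$. The polynomial $(p(t)-p(z)t/z)/(1-t/z)$ is admissible for $Q_i(\nu)$, and (2) gives $Q_i(\nu)\le(1+o(1))Q_{i+1}(\nu')$. ∎

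**COROLLARY.** *Let $\nu$ consist of isolated atoms, all but finitely many of which are given by (3) with $m\ge m_0$. Then $Q_i(\nu)\sim Q_{i+d}(\nu')$ for an integer $d$ and a clustered measure $\nu'$ with the same $\alpha_j,c_j,\mu_j$.*

Indeed, one removes all atoms except the $\lambda_{jm}$ with $m\geq m_1$, where $m_1$ is large, and then adds $m_1$ suitable atoms to each cluster. The integer $d$ is the number added minus the number removed.

## 3. The CGM as a walk on a lattice.

In this section $\nu$ is clustered. Let $\lambda_j(x)$ be the continuous piecewise linear function on $[0,x_{j0}]$ with $\lambda_j(x_{jm})=\lambda_{jm}$, and let $\lambda_j[x,z]$ be its divided difference. Denote by $e_{j,m}$ the $m$th orthonormal polynomial of $\mu_j$ and by $Z_j(m)$ the set of its zeros. The $e_{j,m}$ form an orthonormal basis of $\mathcal E=\bigoplus_jL^2(\mu_j)$.

For a polynomial $p$, let $[p]\in\mathcal E$ have the components $\psi_j\,p(\lambda_j(x))$. Then $\int p^2d\nu=\|\Psi[p]\|^2$, where $\Psi$ multiplies the value at $x_{jm}$ by $\psi_{jm}/\psi_j$. The operator $\Psi$ is invertible and $\Psi-I$ is compact.

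For $n\in\mathbb Z_+^N$ put $|n|=\sum n_j$ and

$$W_n(t)=\prod_{l=1}^N\ \prod_{z\in Z_l(n_l)}\Big(1-\frac t{\lambda_l(z)}\Big),$$

$$y_j(n)=\psi_j\beta_j(n_j)\prod_{z\in Z_j(n_j)}\frac{-\lambda_j[0,z]}{\lambda_j(z)}\ \prod_{l\ne j}\ \prod_{z\in Z_l(n_l)}\Big(1-\frac{\alpha_j}{\lambda_l(z)}\Big).$$

Each factor in the last two products is a nonzero constant times a positive continuous function of the form $1+O(z)$. The zeros in $Z_l(n_l)$ are the eigenvalues of a section of the Jacobi matrix. Listed in decreasing order, they increase with $n_l$ to $x_{l0},x_{l1},\dots$, by the minimax principle. Since $\sum_mx_{lm}<\infty$, it follows that

$$y_j(n)=\kappa_j(n)\,\beta_j(n_j)\Big(-\frac{c_j}{\alpha_j}\Big)^{n_j}\prod_{l\ne j}\Big(1-\frac{\alpha_j}{\alpha_l}\Big)^{n_l},\tag{4}$$

where $\kappa_j(n)\asymp1$ and $\kappa_j(n)$ has a positive limit as $\min_ln_l\to\infty$.

Let $\mathbf 1_l$ be the $l$th unit vector. By (4) there is $K>1$ such that, for all $n$ and $l\neq j$,

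$$K^{-1}\le\Big|\frac{y_j(n+\mathbf 1_l)}{y_j(n)}\Big|\le K,\qquad\Big|\frac{y_j(n+\mathbf 1_j)}{y_j(n)}\Big|\le Kb_{j,n_j}\le K.\tag{5}$$

A family of points $n$ is called *balanced* if $\min_jn_j\ge c|n|$ on it.

**LEMMA 3.** *For balanced $n$ with $|n|\to\infty$, the $j$th component of $[W_n]$ equals $y_j(n)\big(e_{j,n_j}+O(|n|^{-2/3})\big)$ in $L^2(\mu_j)$.*

*Proof.* At an atom $x$ this component equals $y_j(n)e_{j,n_j}(x)\Delta(x)$. Here $\Delta(x)$ is the product of the quotients $\lambda_j[x,z]/\lambda_j[0,z]$, $z\in Z_j(n_j)$, and of at most $|n|$ factors $1+O(x)$. If $x\in Z_j(n_j)$, we may put $\Delta(x)=1$.

The denominators $\lambda_j[0,z]$ are bounded away from zero. With $\eta(x)=\lambda_j(x)-\alpha_j-c_jx=O(x^2)$,

$$\lambda_j[x,z]-\lambda_j[0,z]=\eta[x,z]-\eta[0,z]=O\Big(\frac{x(x+z)}{|x-z|}\Big).$$

This is $O(x)$ if $z\notin[x/2,2x]$. In case II it is $O(x)$ for the remaining $z$ as well, because the slopes of $\eta$ there are $O(x)$.

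In case I let $x=x_m$ and $z\in[x/2,2x]\cap[x_{m'+1},x_{m'}]$. The difference is then $O\big((m+1)^{-1}(1+|m-m'|)^{-1}\big)$. For the two intervals adjacent to $x$ this follows from the slopes of $\eta$, and for the others from the last display. Each such interval contains at most one zero, since an atom lies strictly between any two zeros. These $z$ therefore contribute $O(\log(m+2)/(m+1))=O(x^{1/3})$ in total.

In both cases

$$|\Delta(x)-1|\le C\big(e^{C|n|x}-1+x^{1/3}\big).$$

Write $e=e_{j,n_j}$ and $q=\lfloor n_j/2\rfloor$. The three-term recurrence, Lemma 1 and $0\le x\le1$ give $\|x^re\|\le(C/n_j^2)^{\min(r,q)}$. Hence

$$\|(e^{C|n|x}-1)e\|\le e^{C'|n|/n_j^2}-1+e^{C|n|}(C/n_j^2)^q=O(|n|^{-1}).$$

Finally, $\|x^{1/3}e\|\le\|xe\|^{1/3}=O(|n|^{-2/3})$ by Hölder's inequality. ∎

Now define a walk by

$$n(0)=0,\qquad n(i+1)=n(i)+\mathbf 1_{j(i)},$$

where $j(i)$ is an index for which $|y_j(n(i))|$ is largest. Denote this largest value by $r_i$, and put $Y_i=\sum_jy_j(n(i))\,e_{j,n_j(i)}$.

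**LEMMA 4.** *The points $n(i)$ with $i$ large are balanced. For every $L>1$ there is $C_L$ such that $r_{i+s}\le C_LL^{-s}r_i$ for all $i,s\ge0$.*

*Proof.* By (4), $-\log|y_j(n)|=-\log\beta_j(n_j)+O(|n|+1)$. By Lemma 1, $-\log\beta_j(m)\asymp\Omega(m)$, where $\Omega(m)=m\log(m+1)$ in case I and $\Omega(m)=m^2$ in case II.

Let $M=n_j(i)$ be the largest coordinate of $n(i)$. When it was last raised, $|y_j|$ was at least $|y_l|$ for every $l$. Hence

$$\Omega(n_l(i))\ge c\,\Omega(M-1)-O(M)\ge c'\Omega(M)$$

for large $i$. Since $\Omega(m)/m$ increases, $n_l(i)\ge c'M$.

Some index occurs twice among $j(i),\dots,j(i+N)$. At its second occurrence the largest $|y_j|$ is $o(r_i)$, by (5). Also $r_{s+1}\le Kr_s$ for all $s$. Thus $r_{i+N}/r_i\to0$, and the second assertion follows. ∎

The next lemma uses the classical idea of quadratically close bases, due to Bari.

**LEMMA 5.** *Let $S,S_0:\ell^2\to\mathcal E$ have the columns $\Psi[W_{n(i)}]/r_i$ and $Y_i/r_i$, respectively. Both operators are bounded and invertible, and $S-S_0$ is compact. Moreover $Q_i\asymp r_i^2$.*

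*Proof.* The vectors $f_i=e_{j(i),\,n_{j(i)}(i)}$ enumerate the basis of $\mathcal E$. We have $e_{j,n_j(i)}=f_{i'}$, where $i'\ge i$ is the first time at which $j$ is chosen. By (5), $|y_j(n(i))|\le K^{i'-i}r_{i'}$. So $S_0$ is lower triangular with diagonal elements $\pm1$, and its $(i',i)$ element is at most $K^{i'-i}r_{i'}/r_i$ in modulus.

An element of the inverse triangular matrix is a sum over increasing chains from $i$ to $i'$. Along each chain these bounds telescope, so the element is at most $(2K)^{i'-i}r_{i'}/r_i$ in modulus. By Lemma 4 both matrices decay geometrically away from the diagonal, and both are bounded.

By Lemma 3, $\Psi^{-1}S-S_0$ is a Hilbert–Schmidt operator. Hence $S-S_0$ is compact, and $S$ is a Fredholm operator of index zero. Since $W_{n(i)}$ has degree exactly $i$, the range of $S$ contains $\Psi[p]$ for every polynomial $p$. These vectors are dense by the Weierstrass theorem, because the $\lambda_j$ are homeomorphisms onto disjoint intervals. Thus $S$ is invertible.

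The choice $p=W_{n(i)}$ in (1) gives $Q_i\le Cr_i^2$. Any admissible $p$ has the form $\sum_{l\le i}t_lW_{n(l)}$ with $\sum t_l=1$. Therefore

$$\|\Psi[p]\|^2\ge c\sum_{l\le i}t_l^2r_l^2\ge c\Big(\sum_{l\le i}r_l^{-2}\Big)^{-1}\ge c'r_i^2.\qquad∎$$

For $y\in\mathbb R^N$ put

$$E_k(y)=\min\Big\{\sum_jp(\alpha_j)^2y_j^2:\ \deg p\le k,\ p(0)=1\Big\}.$$

By (1), the sequences $\frac12E_k(y)$ are exactly the runs of the CGM for the matrix $\mathrm{diag}(\alpha_1,\dots,\alpha_N)$.

**THEOREM 1.** *Let $\nu$ be clustered, let $n$ run through a balanced family, and let $i=|n|\to\infty$.*

(a) *If $n'$ has positive coordinates and $|n'|=i+1$, then*

$$c\min_jy_j(n'-\mathbf 1_j)^2\le Q_i\le C\max_jy_j(n)^2.$$

(b) *If $|y_1(n)|\asymp\dots\asymp|y_N(n)|$, then $2Q_{i+k}\sim E_k(y(n))$ for $k=0,\dots,N-1$. In particular $Q_{i+N-1}\asymp Q_i$.*

*Proof.* (a) The upper bound follows from Lemma 3. For the lower bound, consider any $n'\ne n(i)$ with $|n'|\ge i$. Let $D=\max_l(n'_l-n_l(i))\ge1$ be attained at $l=j$. Then $\sum_l|n'_l-n_l(i)|\le2ND$. Changing one coordinate at a time in (5), we get

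$$|y_j(n'-s\mathbf 1_j)|\le K^{2ND}\theta_i^{D-s}r_i\qquad(s=0,1),\tag{6}$$

where $\theta_i\to0$ does not depend on $n'$. For $s=1$ and large $i$ the right side is at most $K^{2N}r_i$. Lemma 5 now gives the lower bound.

(b) If $n\ne n(i)$, then (6) with $n'=n$ and $s=0$ makes one $y_j(n)$, and hence all of them, $o(r_i)$. This contradicts (a) and Lemma 5. So $n=n(i)$ for large $i$.

The preceding step of the walk made one $y_j(n)$ of size $o(r_{i-1})$, so $r_i=o(r_{i-1})$. By Lemma 4,

$$r_i/r_l=o(1)\,(2K)^{l-i}\quad\text{uniformly in } l<i.\tag{7}$$

Put $\pi_s(t)=\prod_{l=i}^{i+s-1}(1-t/\alpha_{j(l)})$. For $s<N$, (4) and (5) give

$$Y_{i+s}=\sum_j\pi_s(\alpha_j)y_j(n)e_{j,n_j}+o(r_i),\qquad r_{i+s}\asymp r_i.\tag{8}$$

Let $\sum_{l\le i+k}t_lW_{n(l)}$ be the minimizer for $Q_{i+k}$. By Lemma 5 the vector $v=(t_lr_l)$ has norm $O(r_i)$. By (7), $\sum_{l<i}|t_l|=o(1)$. By (8), $t_i,\dots,t_{i+k}$ are bounded.

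Let $\Pi$ be the orthogonal projection onto the span of the $N$ vectors $e_{j,n_j}$. Compactness gives $\|\Pi(S-S_0)\|\to0$. For $l<i$, (5) gives $\|\Pi Y_l\|\le\sqrt NK^{i-l}r_i$, so $\sum_{l<i}t_l\Pi Y_l=o(r_i)$ by (7). Hence

$$\sqrt{2Q_{i+k}}\ge\|\Pi Sv\|=\Big(\sum_jp(\alpha_j)^2y_j(n)^2\Big)^{1/2}+o(r_i),\qquad p=\sum_{s\le k}t_{i+s}\pi_s.$$

Here $p(0)=1+o(1)$, and $E_k(y(n))\asymp r_i^2$ because $k<N$. Thus $2Q_{i+k}\ge(1-o(1))E_k(y(n))$.

Conversely, the minimizer for $E_k(y(n))$ is bounded at all the $\alpha_j$. It therefore equals $\sum_{s\le k}t_s\pi_s$ with bounded $t_s$ of sum 1. Insert $\sum t_sW_{n(i+s)}$ in (1). The columns of $S-S_0$ tend to zero, so (8) gives the opposite inequality. ∎

## 4. Lattice points near a curve.

To apply Theorem 1(b), one needs lattice points very close to a curve on which the $|y_j|$ agree. The first lemma is a standard positivity argument of Fourier analysis.

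**LEMMA 6.** *Fix $d\geq 1$ and $\varepsilon>0$, and let $\delta>0$ be sufficiently small. Suppose that a probability measure $\mathfrak m$ on $\mathbb R^d$ satisfies*

$$\int\cos(2\pi h\cdot x)\,d\mathfrak m(x)\ge-\delta^{d+1}$$

*for all $h\in\mathbb Z^d$ with $0<\|h\|\le\delta^{-1-\varepsilon}$. Then its support comes within $\delta$ of $\mathbb Z^d$.*

*Proof.* Choose a smooth even $F\ge0$, supported in the unit ball, with $\hat F\ge0$ and $\hat F(0)=1$. By Poisson's formula,

$$\delta^{-d}\sum_{n\in\mathbb Z^d}\int F\Big(\frac{x-n}\delta\Big)d\mathfrak m=\sum_h\hat F(\delta h)\int\cos(2\pi h\cdot x)\,d\mathfrak m.$$

The term $h=0$ equals 1. The terms covered by the hypothesis contribute at least $-O(\delta)$. The rest contribute $o(1)$, since $\hat F$ decays rapidly. So the left side is positive. ∎

**LEMMA 7.** *Let $v$ be an $\mathbb R^N$-valued function analytic near 0, let $s\in\mathbb R^N$, and put $\chi(\tau)=e^\tau v(1/\tau)+s/\tau$. Assume that either $s=0$ or*

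$$|h\cdot v(0)|+|h\cdot v'(0)|\ge c\|h\|^{-C}\quad\text{for all } h\in\mathbb Z^N\setminus\{0\}.\tag{9}$$

*Then $\mathrm{dist}(\chi(\tau),\mathbb Z^N)=O(\tau^{-2})$ along a sequence $\tau\to\infty$.*

*Proof.* Let $\mathfrak p(h)$ be the maximum of $|h\cdot v(z)|$ on a small fixed complex disc about 0. This is a seminorm. Let $\Theta$ be large, and consider only integer vectors with $0<\|h\|\le\Theta^3$.

*Choice of a scale.* Put $\Theta_m=100^m\Theta$. We claim that for some $m\in\{0,\dots,N\}$ no such $h$ satisfies

$$e^{-3\Theta_m}\le\mathfrak p(h)\le e^{-\Theta_m/10}.$$

Otherwise choose such an $h_m$ for each $m$. By Cramer's rule these $N+1$ vectors satisfy a nontrivial integer relation with coefficients $O(\Theta^{3N})$. For the least $m$ that occurs in the relation we get $\mathfrak p(h_m)=O(\Theta^{3N}e^{-10\Theta_m})$, a contradiction.

Fix this $m$. Call $h$ *small* if $\mathfrak p(h)<e^{-3\Theta_m}$, and *large* otherwise.

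*Choice of a tangent.* The derivative of $e^\tau v(1/\tau)$ is $e^\tau w(1/\tau)$, where $w=v-z^2v'$. The equation $f=z^2f'$ has no nonzero solution analytic at 0. Hence $h\cdot w\not\equiv0$ for every real $h$ with $\mathfrak p(h)>0$.

Apply the Weierstrass preparation theorem on the compact unit sphere of $\mathbb R^N/\ker\mathfrak p$. It gives monic polynomials $q_h$ of bounded degree such that

$$|h\cdot w(z)|\ge c\,\mathfrak p(h)\,|q_h(z)|$$

in a fixed neighbourhood of 0. The $q_h$ belonging to large $h$ have $O(\Theta^{3N})$ roots altogether. Choose $\tau_0\in[\Theta_m,2\Theta_m]$ so that $1/\tau_0$ is at distance at least $c\Theta^{-3N-1}$ from all these roots. Then

$$|h\cdot w(1/\tau_0)|\ge\Theta^{-C}e^{-\Theta_m/10}\quad\text{for every large } h.$$

*Averaging.* Let $\mathfrak m$ be the image of the uniform distribution on $0\le t\le e^{\tau_0/3}$ under $t\mapsto\chi(\tau_0)+t\,w(1/\tau_0)$. For large $h$ the integral in Lemma 6 is $O(\Theta^Ce^{\Theta_m/10-\Theta_m/3})$.

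Under (9) there are no small $h$. If $s=0$ and $h$ is small, then $h\cdot x=O(e^{\tau_0}\mathfrak p(h))=o(1)$ on the support of $\mathfrak m$, so the integral is positive.

Lemma 6 therefore applies with $\delta=\Theta^{-2}$ and $\varepsilon=\frac12$. By Taylor's formula, the point obtained differs from $\chi(\tau_0+te^{-\tau_0})$ by $O(e^{-\tau_0/3})$. Since $\tau_0\asymp\Theta$, the lemma follows. ∎

## 5. The linear regulator needs all $N$ steps.

On $L^2(0,T;\mathbb R^N)$ consider

$$Q(u)=\tfrac12\int_0^T(u^{\mathsf T}Ru+\xi^{\mathsf T}\Phi\xi)\,dt,\qquad \xi'=A\xi+Bu,\quad\xi(0)=0.\tag{10}$$

The matrices are constant, $\Phi$ is symmetric positive semidefinite, and $R=\mathrm{diag}(\alpha_1,\dots,\alpha_N)$. Any positive definite $R$ with simple eigenvalues takes this form after a rotation of the inputs. It is assumed that the columns $B_j$ of $B$ satisfy

$$d_j=B_j^{\mathsf T}\Phi B_j>0.$$

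**LEMMA 8.** *For every $T>0$ outside a countable set, and in particular for all small $T$, the following holds. If $u_0$ is absolutely continuous and no coordinate of $u_0(T)$ vanishes, then $\nu$ satisfies the hypothesis of the Corollary in §2, in case I, with $c_j=T^2d_j$.*

*Proof.* Rescale time to $[0,1]$. Up to a constant factor in $Q$, the Hessian becomes $H=R+T^2G$, where $\langle u,Gu\rangle=\int_0^1\xi^{\mathsf T}\Phi\xi$ and $\xi'=TA\xi+Bu$. The operator $G$ is compact. It suffices to study the spectrum near one $\alpha_j$. Split $u=(f,u_\perp)$, where $f$ is the $j$th coordinate.

*Reduction to one input.* With $X$ from Lemma 1 put $F=Xf$, so that $F''=-f$ and $F'(0)=F(1)=0$. Put $Yf=(F,F(0))\in L^2\oplus\mathbb R$. The state produced by $(f,0)$ is

$$\xi=-B_jF'-TAB_jF+\zeta,$$

$$\zeta(t)=Te^{TAt}AB_jF(0)-T^2\int_0^te^{TA(t-t')}A^2B_jF(t')\,dt'.$$

Here $\|\zeta\|+\|\zeta'\|=O(\|Yf\|)$. The state produced by any control $u$ vanishes at 0 and has a derivative of norm $O(\|u\|)$.

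In the bilinear form of $G$, integrate by parts every term that contains $F'$ exactly once, using $\int FF'=-F(0)^2/2$. Since $\|F'\|^2=\langle f,Xf\rangle$, the blocks of $G$ take the form

$$G_{jj}=d_jX+Y^*MY,\qquad G_{\perp j}=LY.$$

The operators $L$ and $M=M^*$ are bounded and extend to entire functions of $T$, and $M=0$ at $T=0$.

Suppose that $H_{\perp\perp}-\alpha_j$ is invertible. For small $s$, elimination of $u_\perp$ turns $Hu=(\alpha_j+s)u$ into

$$(c_jX+Y^*D_sY)f=sf,\qquad D_s=T^2M-T^4L^*(H_{\perp\perp}-\alpha_j-s)^{-1}L,\tag{11}$$

and $\|u_\perp\|=O(\|Yf\|)$. Note that $Y\varphi_m=x_m\hat\varphi_m$, where $\hat\varphi_m=(\varphi_m,\sqrt2)$. Define the compact operator

$$\Xi_0=c_j^{-1}\sum_mx_m\,\hat\varphi_m\otimes\hat\varphi_m.$$

Call $T$ *regular* if $H_{\perp\perp}-\alpha_j$ and $I+\Xi_0D_0$ are invertible for every $j$. The factor $T^2$ cancels in $\Xi_0D_0$, and both operators are invertible at $T=0$. By the analytic Fredholm theorem [13, Theorem VI.14], an analytic family of the form identity plus compact on a connected domain is invertible outside a discrete set, provided it is invertible at one point. Two applications show that all small $T$, and all but countably many $T$, are regular. Let $T$ be regular.

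*Eigenvalues.* In the coordinates $f_m=\langle f,\varphi_m\rangle$, equation (11) reads

$$(s-c_jx_m)f_m=x_m\langle\hat\varphi_m,D_sYf\rangle.\tag{12}$$

For small $s>0$ let $c_jx_k$ be nearest to $s$ among the $c_jx_m$, and put

$$\Xi_s=\sum_{m\ne k}\frac{x_m^2}{c_jx_m-s}\,\hat\varphi_m\otimes\hat\varphi_m.$$

For $s\le0$ use the same sum over all $m$. When $s>0$ and $m\ne k$,

$$\frac{x_mx_k}{|c_jx_m-s|}=O\Big(\frac1{|m-k|(m+k+1)}\Big).\tag{13}$$

Hence $\|\Xi_s-\Xi_0\|=O(k^{-1}\log k)$. As $s\uparrow0$, also $\Xi_s\to\Xi_0$, by dominated convergence. So $I+\Xi_sD_s$ has a uniformly bounded inverse for small $s$.

If $s\le0$, (12) gives $(I+\Xi_sD_s)Yf=0$, whence $u=0$. If $s>0$, it gives

$$Yf=x_kf_k(I+\Xi_sD_s)^{-1}\hat\varphi_k.$$

An eigenvector can thus be normalized by $f_k=1$, and it exists exactly when

$$s=c_jx_k+x_k^2\big\langle\hat\varphi_k,D_s(I+\Xi_sD_s)^{-1}\hat\varphi_k\big\rangle.$$

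The last term is $O(k^{-4})$, whereas the spacing of the $x_k$ is of order $k^{-3}$. By the intermediate value theorem there is a solution $s=c_jx_k+O(x_k^2)$ for every large $k$.

By (12), the coordinates $f_m$ with $m\ne k$ are bounded by the right side of (13). Also $\|u_\perp\|=O(k^{-2})$. So the eigenvector is $(\varphi_k,0)+o(1)$. Two such vectors cannot be orthogonal. Hence each large $k$ yields exactly one eigenvalue, and it is simple. Since no $\alpha_j$ is an eigenvalue, all atoms of $\nu$ are isolated.

*Masses.* Integration by parts and the Riemann–Lebesgue lemma give

$$\langle u_{0j},\varphi_m\rangle=(u_{0j}(1)+o(1))\langle1,\varphi_m\rangle=O\big((m+1)^{-1}\big).$$

By (13), the inner product of $u_0$ with the $k$th eigenvector differs from $\langle u_{0j},\varphi_k\rangle$ by $O(k^{-2}\log k)$. The mass of the atom is therefore $(\alpha_ju_{0j}(1)^2+o(1))w_k$. ∎

**THEOREM 2.** *In problem (10), with all $d_j>0$, let $T$ be regular. Let $u_0$ be absolutely continuous, with no coordinate of $u_0(T)$ equal to zero.*

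(a) *The convergence is $N$-step q-superlinear, but $\limsup Q_{i+N-1}/Q_i>0$.*

(b) *Put $\Gamma_j=d_j\prod_{l\ne j}|\alpha_j-\alpha_l|$, and suppose that*

$$\Big|\sum_jh_j\log\Gamma_j\Big|\ge c\|h\|^{-C}\quad\text{for all } h\in\mathbb Z^N\setminus\{0\}\text{ with }\sum_j h_j=0.\tag{14}$$

*Then for every $y\in\mathbb R^N$ without zero coordinates there is a sequence of indices $i$ along which $Q_{i+k}/Q_i\to E_k(y)/E_0(y)$ for all $k<N$. Moreover*

$$\limsup_{i\to\infty}\frac{Q_{i+k}}{Q_i}=\min_{\deg p\le k,\ p(0)=1}\ \max_j\,p(\alpha_j)^2,\qquad k=1,\dots,N-1.\tag{15}$$

By the Borel–Cantelli lemma, (14) holds for almost all $(d_1,\dots,d_N)$. For $N=2$ it says only that $d_1\ne d_2$.

*Proof.* The $N$-step convergence is P2. By Lemma 8 and the Corollary in §2, we may assume that $\nu$ is clustered. Lemma 1 and (4) give, as $\min n_l\to\infty$,

$$-\log|y_j(n)|=g_j(n)+\tfrac12\log n_j+\mathrm{const}_j+o(1),$$

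where $g_j(x)=2x_j\log x_j+(\Lambda x)_j$ and

$$\Lambda_{jj}=\log\frac{16\alpha_j}{c_j}-2,\qquad\Lambda_{jl}=\log\frac{\alpha_l}{|\alpha_l-\alpha_j|}\quad(l\neq j).$$

The $j$th row sum of $\Lambda$ is $-\log\Gamma_j$ plus a constant independent of $j$.

By the implicit function theorem, the equations

$$v_j+z\big(v_j\log v_j+\tfrac12(\Lambda v)_j\big)=1,\qquad j=1,\dots,N,$$

have an analytic solution with $v(0)=(1,\dots,1)$ and $v'(0)=-\frac12\Lambda v(0)$. They say that $g_j(e^\tau v(1/\tau))=2\tau e^\tau$ for every $j$. Condition (14) implies (9).

Within a bounded distance of this curve, $\partial g_j/\partial x_l=2\tau\delta_{jl}+O(1)$. The lattice points $n$ supplied by Lemma 7 therefore satisfy $n_j/n_l\to1$ and

$$-\log|y_j(n)|=2\tau e^\tau+\tfrac12\tau+2s_j+\mathrm{const}_j+o(1).$$

Taking $s=0$ and applying Theorem 1(b) proves (a). Under (14) the vector $s$ is arbitrary, so the limiting ratios of the $|y_j(n)|$ are arbitrary. This proves the first assertion of (b).

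By the minimax theorem, the right side of (15) is the maximum of $E_k(y)/E_0(y)$; cf. [6]. Vectors without zero coordinates give the same supremum, since $E_k$ is nondecreasing in each $y_j^2$. This proves "$\ge$" in (15).

For "$\le$", insert $pp_i$ in (1) to get $2Q_{i+k}\le\int p^2p_i^2\,d\nu$. By (2), the probability measures $p_i^2\,d\nu/(2Q_i)$ concentrate at $\{\alpha_1,\dots,\alpha_N\}$. ∎

*Remark.* For a nonzero initial state the optimal control is smooth and vanishes at $T$, by the adjoint equation. Theorem 2 then holds, with the same hypothesis on $u_0$, for the excess of $Q_i$ over the minimum. Starting controls with a coordinate vanishing at $T$ are not covered.

**EXAMPLE 1.** *Let*

$$Q=\tfrac12\int_0^1(u_1^2+9u_2^2+\xi_1^2+2\xi_2^2)\,dt,\qquad\xi'=u,\quad\xi(0)=0,$$

*and start from the constant control $(1,1)$. Then $Q_{i+2}/Q_i\to0$, but $\limsup Q_{i+1}/Q_i=0.64$.*

*Proof.* Here $L=M=0$, and the spectra of $I+X$ and $9I+2X$ are disjoint. So $T=1$ is regular. Since $d_1\ne d_2$, (15) gives the value $((9-1)/(9+1))^2$. ∎

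## 6. For geometric clusters the number of steps is arithmetic.

Let $H$ have an orthonormal basis of eigenvectors with the eigenvalues

$$\lambda_{jm}=\alpha_j+c_j\rho_j^m+O(\rho_j^{2m}),\qquad j=1,\dots,N,\quad m\ge0.$$

They are assumed positive, pairwise distinct and different from all the $\alpha_l$. Let the corresponding coordinates of $u_0$ have moduli $\asymp\sigma_j^m$. Here $c_j\ne0$ and $0<\rho_j,\sigma_j<1$. Put

$$\omega_j=\sqrt{\log(1/\rho_j)},\qquad\gamma_j=\sum_l\frac{\Lambda_{jl}}{\omega_l},$$

where now

$$\Lambda_{jj}=\log\frac{\alpha_j\sqrt{\rho_j}}{\sigma_j|c_j|},\qquad\Lambda_{jl}=\log\frac{\alpha_l}{|\alpha_l-\alpha_j|}\quad(l\ne j).$$

Let $\tau_0\le\tau_1\le\cdots$ list, with multiplicity, the terms of the $N$ arithmetic progressions $\omega_jm+\gamma_j$, $m\ge0$.

**THEOREM 3.** *Under these assumptions*

$$Q_i\asymp\exp(-\tau_i^2).\tag{16}$$

*For fixed $\alpha_j,c_j,\sigma_j$ this has the following consequences.*

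(a) *The convergence is 1-step q-superlinear if and only if, for all $j\ne l$, the ratio $\omega_j/\omega_l$ is rational and $\gamma_j-\gamma_l\notin\omega_j\mathbb Z+\omega_l\mathbb Z$.*

(b) *For almost all $(\rho_1,\dots,\rho_N)$ it is 2-step but not 1-step q-superlinear. For almost all ratios, moreover, if $2\le k<N$ and $\varepsilon>0$, then*

$$Q_{i+k}/Q_i\le\exp(-i^{1-1/k-\varepsilon})\quad\text{for all large } i,$$

$$Q_{i+k}/Q_i\ge\exp(-i^{1-1/k+\varepsilon})\quad\text{for infinitely many } i.$$

(c) *For a residual set of $(\rho_1,\dots,\rho_N)$ it is not $(N-1)$-step q-superlinear.*

*Proof.* By (1), replacing the coordinates of $u_0$ by $\sigma_j^m$ changes $Q_i$ only by bounded factors. By the Corollary in §2, with $d=0$, we may then assume that $\nu$ is clustered. If $n_l=\tau/\omega_l+O(1)$ for all $l$, Lemma 1 and (4) give

$$-\log y_j(n)^2=\omega_j^2n_j^2+2\sum_l\Lambda_{jl}n_l+O(1)=(\omega_jn_j+\gamma_j)^2+O(1).$$

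Let $n_j$ count the terms of the $j$th progression among $\tau_0,\dots,\tau_{i-1}$, and let $n'_j$ count those among $\tau_0,\dots,\tau_i$. For large $i$,

$$0\le\omega_j(n_j'-1)+\gamma_j\le\tau_i\le\omega_jn_j+\gamma_j.$$

Theorem 1(a) now gives (16). Since $\tau_i\asymp i$, the convergence is $k$-step q-superlinear exactly when $i(\tau_{i+k}-\tau_i)\to\infty$.

(a) Under the stated conditions the gaps $\tau_{i+1}-\tau_i$ are bounded away from zero. If $\omega_j/\omega_l$ is rational and $\gamma_j-\gamma_l\in\omega_j\mathbb Z+\omega_l\mathbb Z$, two progressions have infinitely many common terms.

For an irrational ratio we use Chebyshev's theorem [7, Theorem 440]. It states that for irrational $\theta$ and real $a$ there are integers $m,m'$, with $m>0$ arbitrarily large, such that $|m\theta-m'-a|<3/m$. Hence $\tau_{i+1}-\tau_i=O(1/i)$ infinitely often.

(b) For almost all ratios, (a) excludes $k=1$. For $N=2$ the 2-step convergence is P2, and for $N>2$ it follows from the first inequality. By (16), it remains to show that for almost all $\omega$ and each $\varepsilon\in(0,1/k)$,

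$$\tau_{i+k}-\tau_i>i^{-1/k-\varepsilon}\ \text{ eventually},\qquad \tau_{i+k}-\tau_i=O(i^{-1/k+\varepsilon})\ \text{ infinitely often}.$$

Restrict $\omega$ to a compact box, on which $\gamma$ is a Lipschitz function of $\omega$. Suppose that the first statement fails for a large $i$. Then the $k+1$ terms belong to different progressions. So there are an index $l$, a set $I$ of $k$ other indices, and integers $n_j\asymp n_l\asymp i$ such that

$$|\omega_jn_j+\gamma_j-\omega_ln_l-\gamma_l|\le\delta:=Cn_l^{-1/k-\varepsilon}\qquad(j\in I).$$

Fix these integers and the $\omega_j$ with $j\notin I$. The admissible $(\omega_j)_{j\in I}$ form a set of diameter $O(\delta/n_l)$. For each $n_l$ there are $O(n_l^k)$ choices of the other integers, so the total measure is $O(n_l^{-1-k\varepsilon})$. The Borel–Cantelli lemma gives the first statement.

The same lemma shows that for almost all $\omega$ and every $\varepsilon'>0$,

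$$\Big|\sum_{j\le k+1}h_j/\omega_j\Big|\ge c\|h\|^{-k-\varepsilon'}\quad\text{for all } h\in\mathbb Z^{k+1}\setminus\{0\}.$$

Let $\tau/\Theta$ have a fixed smooth probability density supported in $[1,2]$. Let $\mathfrak m$ be the distribution of $((\tau-\gamma_j)/\omega_j)_{j\le k+1}$. Take $\delta=\Theta^{-1/k+\varepsilon}$ and $\varepsilon'$ small.

For $0<\|h\|\le\delta^{-1-\varepsilon'}$, the number $\Theta|\sum h_j/\omega_j|$ exceeds a fixed positive power of $\Theta$. The integrals in Lemma 6 are thus smaller than every negative power of $\Theta$. That lemma gives a point $\tau\in[\Theta,2\Theta]$ within $O(\delta)$ of terms of $k+1$ different progressions. This is the second statement.

(c) Let $\mathcal O_M$ be the set of $\omega$ for which there are integers $n_j>M$ such that the $N$ numbers $\omega_jn_j+\gamma_j$ differ by less than $1/|n|$. This set is open.

To see that it is dense, take any $\omega^0$ and put $n_j=\lfloor\tau/\omega_j^0\rfloor$. For large $\tau$, the map $\omega\mapsto((\tau-\gamma_j(\omega))/n_j)_j$ sends a given small closed ball about $\omega^0$ into itself. At a fixed point all $N$ numbers equal $\tau$.

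On the residual set $\bigcap_M\mathcal O_M$, the sequence $i(\tau_{i+N-1}-\tau_i)$ has a bounded subsequence. ∎

**EXAMPLE 2.** *Let $d\ge2$ be an integer. Let $H$ have the eigenvalues $1+2^{-m}$ and $2+d^{-m}$, $m\ge1$, and let $u_0$ have the corresponding coordinates $2^{-m}$ and $d^{-m}$. Then $Q_{i+1}/Q_i\to0$ if and only if $d=16^{r^2}$ for a positive integer $r$.*

*For $d=4$, the ratio $Q_{i+1}/Q_i$ stays bounded away from zero at the steps*

$$i=\tfrac12(x+y)-3=3,\ 32,\ 201,\ 1186,\ \dots,$$

*where $(x,y)=(7,5),(41,29),(239,169),\dots$ are the solutions of Pell's equation $x^2-2y^2=-1$ with $x,y>1$.*

*Proof.* Here $c_j=\rho_j=\sigma_j$, so $\gamma_j=\frac32\omega_j+(\log2)/\omega_2$. The ratio $\omega_2/\omega_1=\sqrt{\log_2d}$ is rational only if it is an integer $s$. In that case $\gamma_2-\gamma_1=\frac32(s-1)\omega_1$, which lies outside $\omega_1\mathbb Z$ exactly when $s$ is even. Theorem 3(a) gives the first assertion.

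For $d=4$ the two progressions are, up to a common shift, $\frac12\omega_1x$ and $\frac12\omega_1\sqrt2\,y$ with odd $x,y\ge3$. A solution of Pell's equation gives two consecutive terms at distance $O(1/x)$. They are preceded by $\frac12(x+y)-3$ terms, and (16) applies. ∎
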